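# The least area of intervention for inciting slow-slip in slip-weakening generalized Burridge-Knopoff models

Claude

*Autonomous unpublished manuscript*

## Abstract

The avalanches of generalized Burridge-Knopoff (GBK) models can be replaced by slow-slip if the fluid pressure under every block is regulated. We ask how many blocks must be regulated at the same time. We consider forward slip from a uniform initial stress, under slip-weakening friction that does not heal during the operation.

Our main example is a planar fault of $L\times L$ blocks with long-range elastic interactions. Let $D$ be the dimensionless weakening distance and $\bar D=\max(1,D)$. Suppose that fluid withdrawal can multiply the effective normal force by at most $\Lambda$, and that this is enough to hold a weakened block at its initial stress. For large $L/\bar D$, we prove that the least number of simultaneously regulated blocks is, up to constant factors,
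$$L\log^2(L/\bar D)+L^2/\Lambda .$$
The lower bound holds for every controller. Its proof also shows that the pressure drawdown, averaged over the whole fault, must at some moment reach a fraction of the effective stress that depends neither on the fault size nor on the mesh. The upper bound is attained by a front followed by a graded pattern of clamped blocks.

Spring networks attached to a driver plate can be much cheaper to control. With enough drawdown, a chain needs at most three regulated blocks at a time and an $L\times L$ lattice at most $L+2$. The drawdown required does not grow with their size.

## 1 Introduction

A generalized Burridge-Knopoff model (Burridge and Knopoff, 1967) is a set of elastically coupled blocks resting on a frictional surface. Depending on the coupling, it represents a chain, a lattice or a discretized fault. When friction weakens with slip, the stored energy tends to be released in fast avalanches.

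Stefanou (2020) proposed to release this energy slowly by regulating the fluid pressure under the blocks. His controller has one input per block, all available at all times, and no bound is placed on the pressure. He suggested that control over a limited area of intervention could still be useful. The approach was extended to a fault with rate-and-state friction by Stefanou and Tzortzopoulos (2022). Gutiérrez-Oribio, Stefanou and Plestan (2024) reduced the number of independent inputs by letting each act on many fault elements. These works design particular controllers. To our knowledge, the least area on which the pressure must be changed has not been determined.

The objective of this work is to determine that area. A natural hope is that only a rupture front needs attention. The blocks ahead of it are locked, and those behind it have no strength left to lose. A fault of $L^2$ blocks would then need about $L$ active wells. We show that this is false for an elastic fault. For the model of Section 2, we:

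1. prove a lower bound on the drawdown, valid for every pressure history that produces slow-slip, however it is generated; and
2. construct operations that match the resulting bound on the number of active wells, up to a constant factor, uniformly in the fault size, the weakening distance and the available drawdown.

For a fault of $n$ blocks and a fixed bound on the drawdown, the $n$ simultaneous inputs of Stefanou (2020) can therefore be reduced only by a constant factor. With unlimited drawdown and a fixed weakening distance, they can be reduced to order $\sqrt n\log^2 n$, and no further.

Section 2 presents the model. Section 3 states the results and explains their mechanism. Section 4 discusses related work, implications and limitations. The proofs are given in the Appendices.

## 2 Theoretical model

### 2.1 Dynamics and connectivity

We use the dimensionless equations of Stefanou (2020), with the driver plate at rest during the operation:
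$$u'=v,\qquad v'+2\zeta Kv=\tau(u)-F,\qquad \tau(u)=\tau_0\mathbf 1-Ku,\qquad u(0)=v(0)=0. \tag{1}$$
Here $u\in\mathbb R^n$ is the slip, $\tau_0$ the initial shear force, $F$ the friction and $\zeta\ge0$ the damping ratio. The connectivity matrix $K$ is symmetric and positive definite. Its off-diagonal entries are non-positive and its row sums are non-negative. We write $\|K\|$ for its largest absolute row sum.

By the *fault* we mean the following case. The blocks are the sites of $Q=\{1,\dots,L\}^2$, the slip is extended by zero to $\mathbb Z^2\setminus Q$, and
$$Ku(x)=\sum_{z\in\mathbb Z^2\setminus\{0\}}J(z)\big(u(x)-u(x+z)\big),\qquad J(z)=J(-z),\qquad \frac{1}{c_J|z|^{3}}\le J(z)\le \frac{c_J}{|z|^{3}}. \tag{2}$$
This is the form of the boundary-element matrix of a square fault with locked surroundings in an infinite, isotropic, compressible elastic medium.

### 2.2 Friction

Let $N^0$ be the ambient effective normal force. Let $f_i(u_i)=\mu_i(u_i)N^0$ be the strength of block $i$ at ambient pressure. We take the drop from $\tau_0$ to the kinetic strength as the unit of force. The functions $f_i$ may differ between blocks. They are continuous and non-increasing, and for some $S,\sigma,D>0$,
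$$f_i(0)\le\tau_0+S,\qquad f_i(\sigma D)>\tau_0+\sigma,\qquad f_i(u)=f_{\rm kin}:=\tau_0-1>0\quad\text{for }u\ge D. \tag{3}$$
Linear slip weakening from a static strength above $\tau_0$ is an example.

On the fault, $D$ is comparable to the nucleation length measured in blocks. Small $D$ gives an inherently discrete model, and large $D$ a well-resolved one in the sense of Rice (1993). We treat both, and put $\bar D=\max(1,D)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $c_J,f_{\rm kin},S,\sigma$. They may change from line to line.

### 2.3 Input and area of intervention

A fluid pressure change $P_i$ multiplies the effective normal force by $a_i=1-P_i/N^0\ge0$. Hence
$$F_i\in a_i\,f_i(u_i)\,\mathrm{Sgn}(v_i),\qquad \mathrm{Sgn}(0)=[-1,1]. \tag{4}$$
Injection corresponds to $a_i<1$ and withdrawal to $a_i>1$.

An *$\varepsilon$-operation* is an integrable input $a$ on an interval $[0,t_f]$, together with a solution of (1) and (4), such that for all $i$
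$$0\le v_i\le\varepsilon,\qquad v_i(t_f)=0,\qquad 0\le\tau_i(u(t_f))\le f_{\rm kin}.$$
The blocks thus slip forward, slowly, until the stress is nowhere above the kinetic level. After $t_f$ we set $a_i=1$, and the system remains at rest. The input may be computed with complete knowledge of the system.

The *drawdown* of block $i$ at time $t$ is
$$e_i(t)=\int_t^{t+1}(a_i-1)_+\,dt'.$$
The well of block $i$ is *active* in the window $[t,t+1]$ if $a_i\ne1$ somewhere in that window. We use windows so that a pump switched among many blocks, faster than they can respond, is not counted as a single well.

For $1<\Lambda\le\infty$, the *least area of intervention* $\mathcal W(\Lambda)$ is the least $k$ with the following property. For every $\varepsilon>0$ there is an $\varepsilon$-operation with all $a_i\le\Lambda$ and at most $k$ active wells in each window.

## 3 Controlling GBK systems through a limited area

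### 3.1 A drawdown that no controller can avoid

Put $\varepsilon_0=\tfrac12\big(1+(1+2\zeta)\|K\|\big)^{-1}$. On the fault, this velocity is bounded below independently of $L$ and $D$.

**Theorem 1.** *Consider the fault, and let $r$ be an integer with $\bar D\le r\le L/C$. Every $\varepsilon$-operation with $\varepsilon\le\varepsilon_0$ has a time $t$ at which*
$$\sum_{i}\min\Big(\frac{e_i(t)}{r},\,1\Big)\ \ge\ c\,L\log^2\frac Lr. \tag{5}$$

The proof is in Appendix B. Injection is not counted in (5), so it may be used freely everywhere. Taking the largest admissible $r$ gives, for $L\ge C\bar D$,
$$\max_t\ \frac1{L^2}\sum_i e_i(t)\ \ge\ c. \tag{6}$$
Since $a$ is arbitrary, (5) and (6) also cover pressure fields that diffuse from a few boreholes.

### 3.2 Relaxing the fault with the fewest active wells

**Theorem 2.** *Consider the fault with $L\ge C\bar D$. For all $\tau_0/f_{\rm kin}<\Lambda\le\infty$,*
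$$c\Big(L\log^2\frac{L}{\bar D}+\frac{L^2}{\Lambda}\Big)\ \le\ \mathcal W(\Lambda)\ \le\ C\Big(L\log^2\frac{L}{\bar D}+\frac{L^2}{\Lambda}\Big).$$

The lower bound follows from Theorem 1. With $k$ active wells, the left side of (5) is at most $k\min(1,\Lambda/r)$. The choices $r=\lceil\bar D\rceil$ and $r=\lfloor L/C\rfloor$ give the two terms. The upper bound is proved in Appendix C.

The following heuristic explains the formula. Sweep a straight front across the fault, and leave behind it some clamped blocks, which we call *pins*. Pins of density $1/M$ hold the slip to about $M$, and each carries a force of about $M$.

Suppose that the slip at distance $2^j$ behind the front is $s_j2^j$. This layer adds a stress of about $s_j$ at the front, and it needs about $L/s_j$ pins. The blocks ahead stay locked only if $\sum_js_j$ is bounded. There are about $\log(L/\bar D)$ layers, so the Cauchy-Schwarz inequality gives $L\log^2(L/\bar D)$ pins. A pin cannot carry more than about $\Lambda$, which gives the term $L^2/\Lambda$.

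The difficulty in Theorem 1 is that a controller need not use a straight front. It may use rough fronts, many fronts, or unbroken blocks scattered at every scale, which act as free pins. The theorem shows that none of these gains more than a constant factor.

### 3.3 Chains, lattices and other spring networks

For a general $K$, join $i$ and $j$ by an edge when $K_{ij}<0$, and assume that there is at least one edge. The *outer boundary* of a set of blocks consists of the blocks outside it that have a neighbor in it.

Order the blocks and record the largest outer boundary of an initial segment. The minimum of this size over all orders is the *pathwidth* $\mathrm{pw}$ of the graph (Kinnersley, 1992). Let $K_{\max}=\max_iK_{ii}$, let $K_{\min}$ be the least $|K_{ij}|$ over the edges, and let $k_l$ be the least row sum.

**Theorem 3.** *If $\Lambda=\infty$, or if $k_l>0$ and $\Lambda f_{\rm kin}>\tau_0+2K_{\max}/k_l$, then $\mathcal W(\Lambda)\le \mathrm{pw}+2$. If moreover $S+K_{\max}D<K_{\min}/K_{\max}$, then $\mathcal W(\Lambda)\ge\mathrm{pw}+1$.*

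The proof is in Appendix D. A chain has $\mathrm{pw}=1$, and ordering the $L\times L$ lattice row by row gives $\mathrm{pw}\le L$. For fixed spring constants, the condition on $\Lambda$ does not depend on the number of blocks.

## 4 Discussion and concluding remarks

### 4.1 Relation to other control problems

Theorem 3 is a frictional analog of results on epidemics, where the curing budget is governed by the cutwidth of the network (Drakopoulos, Ozdaglar and Tsitsiklis, 2014, 2015). For reaction-diffusion equations, Bressan, Chiri and Salehi (2022) relate the control effort to an integral along a moving front. In these problems the cost is carried by a boundary. On the fault it is spread over all distances from the front.

Several of our tools come from elsewhere:

- Lemma B1 is a logarithmic estimate with a tail term, of the kind used by Di Castro, Kuusi and Palatucci (2014).
- The periodic corrector in Lemma C1 follows the idea of Cioranescu and Murat (1982).
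- Pinning by fixed obstacles under long-range elasticity was studied by Garroni and Müller (2005) and, through supersolutions, by Dondl and Jesenko (2019).
- The functional (B5) is that of Chan and Esedoḡlu (2005).

A single logarithm in the energy of an interface is a known feature of this type of kernel (Alberti, Bouchitté and Seppecher, 1994). The squared logarithm found here comes from optimizing the positions of the obstacles.

### 4.2 Implications for the control of faults

Stefanou (2020) pointed out the resemblance between the connectivity matrices of the two-dimensional spring lattice and of a fault. For control, the two behave differently. At a fixed, sufficiently large $\Lambda$, the lattice needs at most $L+2$ active wells, whereas the fault needs order $L^2$. In the lattice, the springs to the driver plate bound the slip. On the fault, the slip to be released grows with $L$.

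Fluid pressure cannot be drawn much below zero, so $\Lambda$ is usually of order one. The term $L^2/\Lambda$ and inequality (6) are then the relevant statements. Within this model, a small number of boreholes can relax a large fault slowly only if their drawdown is felt, on average, over the fault as a whole.

### 4.3 Limitations

The lower bounds use the absence of healing during the operation, as in the controlled model of Stefanou (2020). We do not treat rate-dependent friction, poroelastic stresses or a free surface.

The upper bounds assume that $K$ is known and that each well acts instantly on one block. The operations move one block at a time, and we make no claim about their duration. The constants are not optimized, and the one in (6) may be small.

## Appendix A. Reduction to static inequalities

**Lemma A1.** *At every time $t$ of an $\varepsilon$-operation,*
$$\tau_i(u(t))\le(1+e_i(t))\,f_i(u_i(t))+\varepsilon/(2\varepsilon_0).$$

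*Proof.* Integrate (1) over $[t,t+1]$. Since $u_i$ does not decrease and $f_i$ does not increase, the friction contributes at most $(1+e_i(t))f_i(u_i(t))$. Inertia contributes at most $\varepsilon$ and damping at most $2\zeta\|K\|\varepsilon$. Finally, $\tau_i$ varies by at most $\|K\|\varepsilon$ over the window. ∎

Call block $i$ *overstressed* at $u$ if $\tau_i(u)\ge f_i(u_i)$.

**Lemma A2.** *Let $u(\alpha)$, $0\le\alpha\le1$, be a continuous, non-decreasing path from $0$ to a state where all $\tau_i<f_{\rm kin}$. Suppose that at each of its points, $0<\tau_i<\Lambda f_{\rm kin}$ for all $i$ and at most $k$ blocks are overstressed. Then $\mathcal W(\Lambda)\le k+1$.*

*Proof.* By compactness we may take $\Lambda$ finite. Strict inequalities persist near each point of the path. Hence there are $\delta>0$, a partition $0=\alpha_0<\dots<\alpha_p=1$ and sets $X_j$ of at most $k$ blocks with the following property. Throughout the box $u(\alpha_{j-1})\le u\le u(\alpha_j)$,
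$$\delta\le\tau_i\le\Lambda f_{\rm kin}-\delta\ \text{ for all }i,\qquad \tau_i\le f_i(u_i)-\delta\ \text{ for }i\notin X_j .$$

Cross each box by moving the blocks one after another. Use smooth rest-to-rest motions with $0\le v_i\le\varepsilon$ and $|v_i'|+2\zeta\|K\|v_i<\delta$. Give the moving block the input
$$a_i=\big(\tau_i-2\zeta(Kv)_i-v_i'\big)/f_i(u_i)\in(0,\Lambda).$$
Give $\Lambda$ to the other blocks of $X_j$, and $1$ to the rest. The force on each resting block lies strictly between zero and its frictional strength, so (1) and (4) hold.

Between two moves, wait for two time units. During the wait, give $\Lambda$ to the overstressed blocks and $1$ to all others. The overstressed blocks belong to the sets $X_j$ of both adjacent moves. Each window meets at most one move, so it has at most $k+1$ active wells. ∎

For the constructions we fix $h=1+\min(1,f_{\rm kin}/2)$. If $(Ku)_i\le h$, then $\tau_i>0$. If $(Ku)_i=h$, then $\tau_i<f_{\rm kin}$, so block $i$ is not overstressed.

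**Notation for the fault.** We use the maximum norm and put $B(x,R)=\{y\in\mathbb Z^2:|y-x|\le R\}$. Formula (2) defines $K$ on all bounded functions on $\mathbb Z^2$. The *maximum principle* holds: if $Kg\le0$ on a finite set and $g\le0$ outside it, then $g\le0$ everywhere. Indeed, $Kg>0$ at a positive maximum.

Fix a smooth $\eta:\mathbb R^2\to[0,1]$ with $\eta(0)=0$ and $\eta(y)=1$ for $|y|\ge1$. Put $\eta_{x,R}(y)=\eta((y-x)/R)$. For $R\ge1$,
$$\sum_zJ(z)\min(1,|z|^2/R^2)\le C/R,\qquad |K\eta_{x,R}|\le C/R. \tag{A1}$$
The second bound follows from the first by pairing $z$ with $-z$.

## Appendix B. Lower bound on the drawdown

Fix an operation and an integer $r$ as in Theorem 1. At a given time, put
$$U=\{x\in Q:u(x)<r\},\qquad \nu(x)=\min(e_x/r,1),\qquad X=\{x\in Q:\nu(x)=1\}.$$
Write $\nu(W)=\sum_{x\in W}\nu(x)$ and $k=\nu(Q)$. We must find a time at which $k\ge cL\log^2(L/r)$. Lemma A1 and (3) give
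$$Ku\ge\tfrac12-(S+1)1_U-(\tau_0+S)\,e\qquad\text{on }Q. \tag{B1}$$

Let $\ell$ be the power of two with $L/16<\ell\le L/8$. Let $\Omega$ be a square of $\ell\times\ell$ sites such that $B(x,2\ell)\subset Q$ for all $x\in\Omega$. The load that $x$ receives from distant slip is measured by
$$T_R(x)=\sum_{|y-x|>2R}\frac{u(y)}{|y-x|^3}.$$

### B.1 A local inequality

**Lemma B1.** *Let $R\ge1$ be an integer, $W=B(x,2R)\subset Q$ and $M\ge r$. Then*
$$(1+T_R(x))\sum_{y\in B(x,R)\setminus X}\frac1{u(y)+M}\le C\Big(R+\nu(W)+\frac{|U\cap W|}M\Big).$$

*Proof.* Put $\varphi(y)=\min\big(1,(2-|y-x|/R)_+\big)$ for $y\notin X$, and $\varphi=0$ on $X$. Let $\mathcal E$ be the sum of $J(y-y')(\varphi(y)-\varphi(y'))^2$ over all unordered pairs of sites. The pairs that meet $X\cap W$ contribute at most $C\nu(W)$. By (A1), the others contribute at most $C|W|/R$. Thus $\mathcal E\le C(R+\nu(W))$.

Put $g=u+M$, so that $Kg=Ku$. For each pair inside $W$, the arithmetic-geometric mean inequality gives
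$$\big(g(y)-g(y')\big)\Big(\frac{\varphi(y)^2}{g(y)}-\frac{\varphi(y')^2}{g(y')}\Big)\le\big(\varphi(y)-\varphi(y')\big)^2.$$
Keeping the terms with $y'\notin W$ as they are, we obtain
$$\sum_{W}\frac{\varphi^2}{g}\,Ku+\sum_{y\in W}\frac{\varphi(y)^2}{g(y)}\sum_{y'\notin W}J(y-y')g(y')\le\mathcal E .$$
Off $X$ we have $e/g\le e/r=\nu$. By (B1), the first sum is therefore at least
$$\tfrac12\sum_W\varphi^2/g-C|U\cap W|/M-C\nu(W).$$
For $y\in B(x,R)$, the inner sum in the second term is at least $cT_R(x)$. Since $\varphi=1$ on $B(x,R)\setminus X$, the lemma follows. ∎

### B.2 Slip away from the lightly loaded sites

Let $A\ge1$ be a constant, to be fixed in Lemma B2. Consider any time and any non-empty set $G\subset\Omega$ such that
$$T_r\le A\ \text{ on }G,\qquad T_r\ge A\ \text{ on }\Omega\setminus G. \tag{B2}$$
Let $d(y)$ be the distance from $y$ to $G$, and let $Y=\{y\in\Omega:d(y)\ge100r\}$. For $y\in Y$, put
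$$B_y=B(y,d(y)/2),\qquad m(y)=r+\frac1{d(y)^2}\sum_{B_y}u,\qquad q(y)=\frac{\nu(B_y)}{d(y)^2}.$$

**Lemma B2.** *For a sufficiently large constant $A$:*

1. *$\sum_Yq\le Ck$;*
2. *$\sum_{y\in Y}m(y)|y-x|^{-3}\le C$ for every $x\in G$;*
3. *$1/m\le C(1/d+q)$ on $Y$.*

*Proof.* We begin with part 3, using constants independent of $A$. For $x\in\Omega\setminus G$, Lemma B1 with $R=M=r$ gives
$$|U\cap B(x,r)|\le Cr^2/A+Cr\,\nu(B(x,2r)).$$

Let $y\in Y$ and $R=\lfloor d(y)/10\rfloor$. Since $d(y)<\ell$, there is a square $W=B(y',2R)\subset\Omega$ that contains $y$. It misses $G$, and its $2r$-neighborhood lies in $B_y$. Cover $W$ by at most $CR^2/r^2$ squares $B(x,r)$ with $x\in W$, whose doubles have bounded overlap. This gives
$$|U\cap W|\le CR^2/A+Cr\,\nu(B_y).$$

Now apply Lemma B1 to $W$ with $M=m(y)$. The mean of $u$ on $B(y',R)$ is at most $CM$, so Jensen's inequality gives $\sum_{B(y',R)}1/(u+M)\ge cR^2/M$. The sites of $X$ contribute at most $\nu(B_y)$ to this sum. Hence
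$$cR^2/M\le C\big(R+\nu(B_y)+R^2/(AM)\big).$$
Fix $A$ so large that the last term is at most half of the left side. This proves part 3.

If $z\in B_y$, then $d(y)/2\le d(z)\le3d(y)/2$ and $|y-z|\le d(z)$. Consequently,
$$\sum_{y\in Y:\,z\in B_y}d(y)^{-2}\le C\qquad\text{for every }z.$$
Exchanging the order of summation gives part 1.

For $x\in G$ and $z\in B_y$, we also have $50r\le|z-x|\le\frac32|y-x|$. The same exchange bounds the sum in part 2 by
$$CT_r(x)+\sum_{|z|\ge100r}r|z|^{-3}\le C.\qquad∎$$

**Lemma B3.** *There is a constant $C_0\ge100$ such that, with $\rho=C_0r$ and $E=\{y\in\Omega:d(y)\le\rho\}$,*
$$\sum_{\Omega\setminus E}\Big(\frac1d+\frac1m\Big)\le Ck. \tag{B3}$$

*Proof.* Take $C_0=200\cdot4^{j_0}$, with $j_0$ fixed below. Let $z\in\Omega\setminus E$, and let $x$ be a nearest point of $G$. For $b=4^{-j}d(z)$, $1\le j\le j_0$, consider the point of the segment $[x,z]$ at distance $b$ from $x$. Its distance from $G$ is exactly $b$. Let $Y_b$ be the set of sites of $\Omega$ within $b/2$ of it. Then
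$$|Y_b|\ge cb^2,\qquad b/2\le d(y)\le|y-x|\le3b/2\quad\text{for }y\in Y_b .$$
In particular, these $j_0$ sets are disjoint subsets of $Y$.

At a site of $Y_b$ with $q\le1/d$, Lemma B2(3) gives $m(y)|y-x|^{-3}\ge cb^{-2}$. If at least half of each $Y_b$ consisted of such sites, the sum in Lemma B2(2) would be at least $cj_0$. Fix $j_0$ so that this is impossible.

Then $q>1/d$ on at least half of one of these sets, which we call $Y(z)$. Since $j_0$ is now a constant, $\sum_{Y(z)}q\ge c\,d(z)$. For $y\in Y(z)$ we have $d(y)\le d(z)$ and $|y-z|\le Cd(y)$. Therefore
$$\sum_{z\in\Omega\setminus E}\frac1{d(z)}\le C\sum_{z\in\Omega\setminus E}\ \sum_{y\in Y(z)}\frac{q(y)}{d(y)^2}\le C\sum_Yq\le Ck.$$
The bound on $\sum1/m$ now follows from parts 1 and 3 of Lemma B2. ∎

### B.3 Choice of the time

For $x\in\Omega$, the quantity $T_r(x)$ starts at zero and is continuous and non-decreasing in time.

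At $t_f$ we have $Ku\ge1$ on $Q$. If $B(y,\ell)\subset Q$, then (A1) and the maximum principle give $u\ge c\ell(1-\eta_{y,\ell})$, so $u(y)\ge c\ell$. Hence $T_r\ge c\ell/r>A$ on $\Omega$ at $t_f$, because $L/r$ is large.

Order the sites of $\Omega$ by the first time at which $T_r=A$, breaking ties arbitrarily. Remove them one at a time. At each removal time, the set $G$ of remaining sites satisfies (B2). The size of the corresponding set $E$ falls from $\ell^2$ to $0$, in steps of at most $(2\rho+1)^2\le\ell^2/3$.

We now fix a time and a set $G$ for which
$$\ell^2/3\le|E|\le2\ell^2/3 .$$

### B.4 Summation over scales

For a subset $Z$ of a lattice rectangle $V$, let $\mathrm{Per}_V(Z)$ count the nearest-neighbor edges between $Z$ and $V\setminus Z$. If each side of $V$ has at most $b$ sites, then
$$\min(|Z|,|V\setminus Z|)\le2b\,\mathrm{Per}_V(Z). \tag{B4}$$
To see this, join each site of $Z$ to each site of $V\setminus Z$, first horizontally and then vertically. Each path uses a boundary edge, and each edge is used by at most $b|V|$ paths.

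A *scale* is a power of two in $[\rho,\ell]$. For a scale $R$, partition $\Omega$ into squares of side $R$. An *$R$-set* is a union of such squares, each of which meets $E$. Define
$$p(R)=\min_{R\text{-sets }Z}\Big(\mathrm{Per}_\Omega(Z)+\frac{|Z\triangle E|}R\Big),\qquad \Sigma(R)=\sum_{\text{scales }R'\ge R}p(R'). \tag{B5}$$

**Lemma B4.** *For every scale $R$, we have $\ell/12\le p(R)\le Ck$ and*
$$\Sigma(R)^2\le Ck\,p(R). \tag{B6}$$

*Proof.* If $|Z\triangle E|\ge\ell^2/6$, the second term in (B5) is at least $\ell/6$. Otherwise (B4) gives $\mathrm{Per}_\Omega(Z)\ge\ell/12$. This proves the lower bound on $p(R)$.

For the upper bound, let $Z$ consist of all squares that meet $E$. Both $Z\setminus E$ and the squares outside $Z$ that are adjacent to it lie in $\{y\in\Omega:\rho<d(y)\le3R\}$. By (B3), this set has at most $CRk$ sites. Each adjacent square has $R^2$ sites and contributes at most $4R$ boundary edges. Hence $p(R)\le Ck$.

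Now let $Z$ be a minimizer in (B5). Let $\partial Z$ be the set of its sites that have a nearest neighbor in $\Omega\setminus Z$, so that $|\partial Z|\le p(R)$. For $y\in\Omega\setminus Z$, put
$$\Phi(y)=\sum_{x\in Z}(R+|x-y|)^{-3},\qquad \Psi(y)=\sum_{x\in\partial Z}(R+|x-y|)^{-3},$$
and let $\Pi=\sum_{\Omega\setminus Z}\Phi$. We prove (B6) in three steps.

*Step 1: $\Sigma(R)\le C\Pi+2p(R)$.* For a scale $R'>R$, let $Z'$ be the union of the squares of side $R'$ that are at least half filled by $Z$. This is an $R'$-set. Let $I(R')$ count the pairs $(x,y)\in Z\times(\Omega\setminus Z)$ with $|x-y|<2R'$.

Counting pairs within one square gives $|Z\triangle Z'|\le2I(R')/R'^2$. A square of $Z'$ and an adjacent square outside $Z'$ provide at least $R'^4/4$ pairs, so $\mathrm{Per}_\Omega(Z')\le4I(R')/R'^3$. Thus
$$p(R')\le6I(R')/R'^3+p(R)R/R'.$$
Sum over $R'>R$. Each pair $(x,y)$ receives total weight at most $C(R+|x-y|)^{-3}$, which proves the claim.

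*Step 2: $\Phi^2\le C\Psi$.* Fix $y\in\Omega\setminus Z$. For a scale $b\ge R$, the rectangle $V_b=\Omega\cap B(y,b)$ has between $b$ and $3b$ sites on each side. Let $\theta_b$ be the fraction of it occupied by $Z$. It contains at most $8\Psi(y)b^3$ sites of $\partial Z$, so (B4) gives
$$\min(\theta_b,1-\theta_b)\le192\,\Psi(y)b^2 .$$

The square of side $R$ that contains $y$ misses $Z$, so $1-\theta_R\ge1/9$. Also, $\theta_b\le1/2$ implies $1-\theta_{2b}\ge1/72$. By induction on $b$, the minimum above equals $\theta_b$ as long as $192\Psi(y)b^2<1/72$. Hence $\theta_b\le C\min(1,\Psi(y)b^2)$ for all scales $b\ge R$, and
$$\Phi(y)\le C\sum_b\frac{\theta_b}b\le C\sum_b\min\Big(\frac1b,\Psi(y)b\Big)\le C\sqrt{\Psi(y)} .$$

*Step 3: $\Pi^2\le Ck\,p(R)$.* Put $\tilde m=R+m$ on $\Omega\setminus E$ and $\tilde m=R$ on $E$. By (B3),
$$\sum_{\Omega\setminus Z}1/\tilde m\le Ck+|E\setminus Z|/R\le Ck+p(R)\le Ck .$$
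Each $x\in Z$ is within $2R$ of some $x'\in G$, so $R+|x-y|\ge|x'-y|/2$. Lemma B2(2) then gives
$$\sum_{y\in\Omega}\tilde m(y)(R+|x-y|)^{-3}\le C.$$
Summing over $x\in\partial Z$ and using Step 2, we obtain $\sum_{\Omega\setminus Z}\tilde m\,\Phi^2\le Cp(R)$. The Cauchy-Schwarz inequality proves the claim.

Steps 1 and 3, together with $p(R)\le Ck$, give (B6). ∎

*Proof of Theorem 1.* Since $L/r$ is large, there are at least $2j_1$ scales, for an integer $j_1\ge c\log(L/r)$. Let $\Sigma_j$ be the sum of $p$ over the $j$ largest scales. By (B6), for $j\ge2$,
$$\frac1{\Sigma_{j-1}}-\frac1{\Sigma_j}\ge\frac{\Sigma_j-\Sigma_{j-1}}{\Sigma_j^2}\ge\frac1{Ck}.$$
Summing over $j_1<j\le2j_1$ gives $k\ge cj_1\Sigma_{j_1}$. Since $\Sigma_{j_1}\ge j_1\ell/12$, we conclude that $k\ge cL\log^2(L/r)$. ∎

## Appendix C. A front followed by graded pins

### C.1 Slip between pins

Let $M:\mathbb Z^2\to[1,\infty)$. The *level* of a site $x$ is the integer $j$ with $4^j\le M(x)<4^{j+1}$. We call $x\in Q$ a *pin of $M$* if $x\in2^j\mathbb Z^2$, where $j$ is its level. Increasing $M$ can only remove pins.

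**Lemma C1.** *There are constants $\theta_0\le1/2$ and $C_*$ with the following property. Let $0<\theta\le\theta_0$, $1\le M_0\le L$ and $s=\theta/\log(3L/M_0)$. Let $M\ge M_0$ be $s$-Lipschitz. If $u\ge0$ vanishes outside $Q$ and at the pins of $M$, and $Ku\le2$ on $Q$, then $u\le C_*M$.*

*Proof.* Let $\lambda=\max u/M$, which we may assume positive, be attained at $x\in Q$. Put $M_x=M(x)$ and $R=M_x/(2s)$. Let $b$ be the power of two with $b^2\le2M_x<4b^2$. On $B(x,2R)$ we have $M\le2M_x$, so $u=0$ on $b\mathbb Z^2\cap B(x,2R)$.

We first construct a periodic corrector. For $\omega\in(-\pi,\pi]^2$,
$$\hat K(\omega):=\sum_zJ(z)(1-\cos\omega\cdot z)\ge c|\omega|.$$
This follows by keeping the terms $|z|\le1/|\omega|$ when $|\omega|\le1$, and the nearest neighbors otherwise. Define
$$\chi(y)=\sum_\omega\frac{1-\cos\omega\cdot y}{\hat K(\omega)},$$
where $\omega$ runs over the non-zero points of $(2\pi/b)\mathbb Z^2\cap(-\pi,\pi]^2$. Then $0\le\chi\le Cb^2\le CM_x$. Moreover, $K\chi(y)=-\sum_\omega\cos\omega\cdot y=1$ for $y\notin b\mathbb Z^2$.

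Next we remove the distant slip. Put $u_1=\min(u,2\lambda M_x)$ and $u_2=u-u_1$. The function $u_2$ vanishes on $B(x,2R)$ and outside $Q$, and $u_2(y)\le\lambda s|y-x|$. Also, $Ku\le0$ outside $Q$. Hence, on $B(x,R)$,
$$Ku_1\le2+C\lambda s\sum_{M_0\le|z|\le L}|z|^{-2}\le2+C\lambda\theta .$$

By (A1), $|K(2\lambda M_x\eta_{x,R})|\le C\lambda\theta$. The maximum principle on $B(x,R)\setminus b\mathbb Z^2$ therefore gives
$$u_1\le(2+C\lambda\theta)\chi+2\lambda M_x\eta_{x,R}.$$
Evaluating at $x$ yields $\lambda\le C+C\lambda\theta$. For small $\theta_0$, this bounds $\lambda$ by a constant. ∎

### C.2 Slip under a barrier

For a *barrier* $\beta:Q\to[0,\infty)$, let $\Gamma(\beta)$ be the largest $u$, vanishing outside $Q$, such that $u\le\beta$ and $Ku\le h$ on $Q$. The set of such $u$ is closed, bounded above, contains $0$ and is stable under pointwise maxima. So $\Gamma(\beta)$ exists, is non-negative and is non-decreasing in $\beta$.

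Subtracting a positive constant on $Q$ preserves $Ku\le h$. Hence $\Gamma$ is $1$-Lipschitz in the supremum norm.

Finally, $u=\Gamma(\beta)$ satisfies $Ku(x)=h$ wherever $u(x)<\beta(x)$, since otherwise $u(x)$ could be increased. Thus only blocks that touch the barrier can be overstressed.

### C.3 Proof of the upper bound in Theorem 2

We choose constants in the following order: $\theta\le\theta_0$ small, then $c_0$ small, then $\Lambda_0\ge1/c_0$ large. Put $u^*=hK^{-1}\mathbf 1$.

If $\tau_0/f_{\rm kin}<\Lambda<\Lambda_0$, Lemma A2 applies to the segment from $0$ to $u^*$. Thus $\mathcal W(\Lambda)\le L^2\le\Lambda_0L^2/\Lambda$.

Assume now that $\Lambda\ge\Lambda_0$, and set
$$M_1=\min(L,c_0\Lambda),\qquad M_0=\max\big(1,\min(c_0D,M_1)\big),\qquad s=\theta/\log(3L/M_0).$$

*The path.* Let $\alpha\ge0$ be the position of the front, and let $\xi=\alpha-x_1$ be the distance of $x=(x_1,x_2)$ behind it. Define
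$$M_\alpha(x)=\min(M_1,M_0+s\xi_+),\qquad \beta_\alpha(x)=\theta^2\xi_+^2/M_0 .$$
Take the barrier equal to $0$ at the pins of $M_\alpha$ and to $\beta_\alpha$ elsewhere.

As $\alpha$ increases from $0$, pins are removed at finitely many values of $\alpha$. At each such value, hold $\alpha$ fixed and raise the barrier at the removed pins continuously to $\beta_\alpha$. We count these sites as pins until this is completed.

Applying $\Gamma$ gives a continuous, non-decreasing path $u$ that starts at $0$. Along it, $u\le\beta_\alpha$, and Lemma C1 gives $u\le C_*M_\alpha$. In particular,
$$0<\tau_i\le\tau_0+CM_1<\Lambda f_{\rm kin},$$
by the choice of $c_0$ and $\Lambda_0$.

*Blocks that touch $\beta_\alpha$.* An overstressed block either is a pin with $\xi>0$ or satisfies $u(x)=\beta_\alpha(x)$. Consider the second case, and put $\gamma=\theta\xi_+/M_0$. The bound $u\le C_*M_\alpha$ gives $\gamma^2\le C_*(1+\gamma)$. Hence, with constants independent of $\theta$,
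$$\xi\le CM_0/\theta,\qquad M_\alpha(x)\le CM_0,\qquad u(x)\le CM_0. \tag{C1}$$

Split the sum (2) at $b=M_0/\theta$:
$$-Ku(x)\le\sum_{0<|z|\le b}J(z)\big(\beta_\alpha(x+z)-\beta_\alpha(x)\big)+C_*\sum_{b<|z|\le L}J(z)\big(M_\alpha(x)+s|z|\big).$$
Pairing $z$ with $-z$ bounds the first sum by $Cb\theta^2/M_0=C\theta$. The second term is at most $CM_0/b+Cs\log(3L/M_0)\le C\theta$. Fix $\theta$ so small that $\tau_x\le\tau_0+\sigma$.

By (3), the block is then not overstressed if $u(x)\le\sigma D$. There are two cases.

- If $M_0>1$, then $M_0\le c_0D$. For small $c_0$, (C1) gives $u(x)\le\sigma D$.
- If $M_0=1$, the condition holds for $\xi\le0$, where $u=0$. By (C1), the remaining blocks lie in the strip $0<\xi\le C/\theta$, which has at most $CL$ sites.

*Pins behind the front.* The columns of $Q$ with $\xi>0$ and level $j$ form an interval, say of $w_j$ columns. They contain at most $(w_j2^{-j}+1)L2^{-j}$ pins. Summing over $j$, the number of pins with $\xi>0$ is at most
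$$2L+4L\sum_{i=0}^{L-1}\Big(\frac1{M_1}+\frac1{M_0+si}\Big)\le C\Big(L\log^2\frac{3L}{M_0}+\frac{L^2}{M_1}\Big). \tag{C2}$$
While pins are being removed, the same bound follows by considering a slightly smaller $\alpha$. Thus the right side of (C2) bounds the number of overstressed blocks along the path.

*End of the operation.* Stop the front at a value $\alpha>L+CM_0/\theta$ at which no pin is being removed. By (C1), no block touches $\beta_\alpha$, so $Ku=h$ except at the pins.

The maximum principle gives $u\le u^*$. Complete the path by the segment from $u$ to $u^*$. The forces vary linearly along it, so their bounds persist and only the remaining pins can be overstressed.

Lemma A2 now bounds $\mathcal W(\Lambda)$ by the right side of (C2). To conclude, observe that
$$M_0\ge\min(c_0\bar D,M_1),\qquad \log^2(3L/M_1)\le CL/M_1,\qquad L^2/M_1\le L+CL^2/\Lambda .$$
These give the upper bound of Theorem 2. ∎

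## Appendix D. Spring networks

*Upper bound in Theorem 3.* Number the blocks in an order that attains the pathwidth. Let $u^{(j)}$ vanish outside the first $j$ blocks and satisfy $Ku^{(j)}=h$ on them. The principal submatrices of $K$ are positive definite with non-positive off-diagonal entries, so their inverses are non-negative. It follows that $0=u^{(0)}\le u^{(1)}\le\dots\le u^{(n)}$.

Join these states by segments. On the $j$-th segment, the first $j-1$ blocks have $Ku=h$. The blocks that lie neither among the first $j$ nor in their outer boundary have $u_i=0$ and $\tau_i=\tau_0$. Hence at most $\mathrm{pw}+1$ blocks are overstressed.

Throughout the path $Ku\le h$, so $\tau_i>0$. If $k_l>0$, then $u\le2/k_l$, so $\tau_i\le\tau_0+2K_{\max}/k_l$. Lemma A2 gives $\mathcal W(\Lambda)\le\mathrm{pw}+2$.

*Lower bound.* Choose $\vartheta$ with
$$(S+K_{\max}D)/K_{\min}<\vartheta<1/K_{\max}.$$
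Then $\vartheta>D$. At the end of any operation $Ku\ge1$, so $u_i\ge1/K_{\max}>\vartheta$ for all $i$.

Number the blocks by the first time at which their slip equals $\vartheta$. For some $j$, the outer boundary of the first $j$ blocks has at least $\mathrm{pw}$ elements. Consider the time at which block $j$ reaches $\vartheta$. Let $i$ be block $j$ or a block of that outer boundary, so that $u_i\le\vartheta$.

- If $u_i\ge D$, then $\tau_i-f_i(u_i)\ge1-K_{\max}\vartheta>0$.
- If $u_i<D$, then $i$ has a neighbor with slip at least $\vartheta$. Hence $\tau_i-f_i(u_i)\ge K_{\min}\vartheta-K_{\max}D-S>0$.

Both margins are independent of $\varepsilon$. For small $\varepsilon$, Lemma A1 forces $e_i>0$ at all these blocks, of which there are at least $\mathrm{pw}+1$. ∎
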